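# A Short Proof of the Strong Limit Theorem for the Ratio of the Empirical to the True Distribution Function

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\Gamma_n$ be the empirical distribution function of the first $n$ terms of a sequence of independent uniform $(0,1)$ variables, and suppose that $0<a_n\le 1$ and $na_n/\log\log n\to d$. We give a short, self-contained proof of Wellner's theorem on the suprema of $\Gamma_n(t)/t$ and $t/\Gamma_n(t)$ over $a_n\le t\le 1$. Almost surely: (1) if $d=\infty$, both tend to 1; (2) if $0<d<\infty$, their upper limits are determined by the roots of $x\log x-x+1=1/d$, the second being infinite when $d\le1$; (3) if $d=0$, both upper limits are infinite. The proof needs only binomial estimates and the Borel–Cantelli lemmas. One union bound replaces the martingale inequalities and blocking lemmas, and it treats both ratios at once. The corresponding theorem for $\Gamma_n^{-1}$ follows.

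## 1. Introduction and Statement of Results

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$, and put
$$S_n(t)=\#\{i\le n:\xi_i\le t\},\qquad \Gamma_n=S_n/n,\qquad \Gamma_n^{-1}(s)=\inf\{t:\Gamma_n(t)\ge s\}.$$
We write $I(t)=t$, $\|f\|_a^1=\sup_{a\le t\le1}|f(t)|$ and $\log_2 n=\log\log n$, and we read $1/0=\infty$ and $1/\infty=0$.

Chang (1964) showed that $\|\Gamma_n/I-1\|_{a_n}^1\to0$ in probability when $na_n\to\infty$. Kiefer (1972) described the almost sure behavior of $\Gamma_n/I$ at the single point $a_n$. Wellner (1978) passed to the whole interval $[a_n,1]$ and obtained the three-part theorem in the Summary; see also Shorack and Wellner (1986, Chapter 10). Related later work includes Deheuvels (1986) on order statistics of rank $O(\log_2 n)$, and the functional laws of Deheuvels and Mason (1990) and Varron (2012). Giné and Koltchinskii (2006) treat ratios over classes of functions by means of Talagrand's inequality.

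The simplest earlier proof known to us is Wellner's, which has three ingredients. The supremum over $t$ is controlled by the reverse martingale $\Gamma_n(t)/t$ and Doob's inequality. The dependence on $n$ is controlled by blocking along $[\alpha^k]$ with $\alpha$ close to 1, separately for each ratio. The matching lower bounds are quoted from Kiefer. Below, Lemma 1 replaces the first two ingredients, and Lemma 2 proves what is needed of the third.

Both lemmas involve the function
$$h(x)=x\log x-x+1\quad(x>0),\qquad h(0)=1,\qquad h(x)=\infty\quad(x<0).$$
It is continuous on $[0,\infty)$, falls strictly from 1 to 0 on $[0,1]$, and rises strictly to $\infty$ on $[1,\infty)$.

**Lemma 1.** *Let $x<1<y$ and $\eta=\min\{h(x),h(y)\}$. For every integer $m\ge1$ and every real $M\ge m$,*
$$P\big(S_n(m/n)\notin[xm,\ ym+1]\ \text{ for some } m\le n\le M\big)\le 2(1+m\log M)\,e^{-\eta m}.$$

*Remark 1.* A union bound over all $n$ would give a factor $M$ in place of $1+m\log M$. The saving arises because the interval $[0,m/n]$ shrinks, so the count can rise only when the newest observation falls in it. The expected number of such times up to $M$ is at most $m\log M$. Balancing $\log M$ against $e^{\eta m}$ produces both the iterated logarithm and the exact constants.

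The idea of paying only for the times at which a sequence of events switches on or off goes back to Barndorff-Nielsen (1961), and is familiar in the study of extremes and spacings. Our contribution is to apply it along each of the curves $nt=m$ and then sum over $m$, so that no maximal inequality in $t$ is needed.

**Lemma 2.** *Let $0<a_n\le1$ and $na_n/\log_2n\to d\in(0,\infty)$. If $x>0$ and $h(x)<1/d$, then almost surely $x$ is a limit point of $\Gamma_n(a_n)/a_n$.*

*Remark 2.* Lemma 2 is known in substance (Kiefer, 1972; Deheuvels and Mason, 1990), and we prove it by the customary method of independent blocks. The blocks grow fast enough that earlier observations eventually contribute nothing, so $x<1$ and $x>1$ need no separate treatment.

For $0\le d\le\infty$, let $\beta_d''$ and $\beta_d'$ be the infimum and supremum of $\{x\ge0:h(x)\le1/d\}$.

**Theorem 1** (Wellner). *If $0<a_n\le1$ and $na_n/\log_2n\to d\in[0,\infty]$, then*
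$$\limsup_{n\to\infty}\|\Gamma_n/I\|_{a_n}^1=\beta_d'\quad\text{and}\quad \limsup_{n\to\infty}\|I/\Gamma_n\|_{a_n}^1=1/\beta_d''\qquad\text{a.s.}$$
*More explicitly:*

(i) *If $d=\infty$, both sequences converge to 1 a.s.*

(ii) *If $0<d<\infty$, then $\beta_d'$ is the root of $h=1/d$ in $(1,\infty)$. For $d>1$, $\beta_d''$ is the root in $(0,1)$; for $d\le1$, $\beta_d''=0$.*

(iii) *If $d=0$, both upper limits are $+\infty$ a.s.*

For the inverse function, $h(x)/x$ takes the place of $h(x)$. It falls strictly from $\infty$ to 0 on $(0,1]$ and rises strictly to $\infty$ on $[1,\infty)$. For $0\le v\le\infty$, let $\gamma_v''$ and $\gamma_v'$ be the infimum and supremum of $\{x>0:h(x)/x\le1/v\}$.

**Theorem 2** (Wellner). *If $0<b_n\le1$ and $nb_n/\log_2n\to v\in[0,\infty]$, then*
$$\limsup_{n\to\infty}\|I/\Gamma_n^{-1}\|_{b_n}^1=\gamma_v'\quad\text{and}\quad \limsup_{n\to\infty}\|\Gamma_n^{-1}/I\|_{b_n}^1=1/\gamma_v''\qquad\text{a.s.}$$
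*If $v=\infty$, both sequences converge to 1 a.s.*

*Remark 3.* Theorem 1 contains all three assertions of Wellner's summary, and in particular his Theorems 1 and 2. It also contains his Theorem 3(ii), while our Theorem 2 contains his Theorems 4 and 5. We do not treat his supplementary results on rates and weights (Theorems 1S, 3(i), 4S, 6 and 7).

*Remark 4.* No monotonicity of $a_n$ or $b_n$ is assumed. Also, the case $d=1$ shows that $\limsup\|I/\Gamma_n\|_{a_n}^1=\infty$ a.s. however slowly $na_n/\log_2n$ decreases to 1, which settles the question raised after Wellner's Example 5. Both points can also be deduced from his Theorem 2 by comparing sequences, so we claim novelty only for the proof.

## 2. Proofs

*Proof of Lemma 1.* We may take $M$ to be an integer. For $n\ge m$ let $Z_n=S_n(m/n)$, and define the events
$$B_n=\big[Z_n\notin[xm,ym]\big],\qquad A_n=\big[\xi_{n+1}\le m/(n+1)\big].$$
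For each $n$ these two events are independent.

We first recall the bound of Chernoff (1952). For $u>0$,
$$Eu^{Z_n}=\big(1+(u-1)m/n\big)^n\le e^{m(u-1)}.$$
Markov's inequality with $u=y$ gives $P(Z_n>ym)\le e^{-mh(y)}$. With $u=x$ it gives $P(Z_n<xm)\le e^{-mh(x)}$ when $x>0$, and for $x\le0$ this last event is empty. Hence $P(B_n)\le2e^{-\eta m}$.

Next, $Z_m=m$, and since $m/(n+1)<m/n$,
$$Z_{n+1}\le Z_n+1_{A_n}.\tag{1}$$
If $Z$ exceeds $ym+1$ at some index in $[m,M]$, let $n+1$ be the *first* such index. Then $n\ge m$, and (1) forces both $A_n$ and $Z_n>ym$. If $Z$ is below $xm$ at some index in $[m,M]$, let $n$ be the *last* such index. Then $B_n$ occurs, and either $n=M$ or (1) forces $A_n$.

The event in the lemma is therefore contained in $B_M\cup\bigcup_{n=m}^{M-1}(A_n\cap B_n)$, whose probability is at most
$$2e^{-\eta m}\Big(1+\sum_{n=m}^{M-1}\frac m{n+1}\Big)\le2(1+m\log M)\,e^{-\eta m}.\qquad\square$$

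*Proof of Lemma 2.* Let $n_k=k^{2k}$, so that $n_{k-1}/n_k\le k^{-2}$ and $\log_2n_k\sim\log k$. For $k\ge2$ put $p_k=a_{n_k}$, $N_k=n_k-n_{k-1}$ and
$$Y_k=S_{n_k}(p_k)-S_{n_{k-1}}(p_k).$$
The $Y_k$ are independent binomial $(N_k,p_k)$ variables with means $\mu_k\sim n_kp_k\sim d\log k$. Moreover
$$P\big(Y_k\ne S_{n_k}(p_k)\big)\le n_{k-1}p_k=O(k^{-2}\log k),$$
so almost surely $Y_k=S_{n_k}(p_k)$ for all large $k$.

Let $j_k=\lceil x\mu_k\rceil$, and drop the index $k$ for a moment. As $k\to\infty$ we have $p\to0$, $(N-j)p/j\to1/x$ and $j!=(j/e)^je^{o(j)}$. Thus
$$P(Y=j)\ge\frac{((N-j)p)^j}{j!}(1-p)^N=\exp\{-x\mu\log x+x\mu-\mu+o(\mu)\}=k^{-dh(x)+o(1)}.$$
Since $dh(x)<1$, these probabilities have infinite sum. By the second Borel–Cantelli lemma, almost surely $Y_k=j_k$ for infinitely many $k$. For all large such $k$ we have $\Gamma_{n_k}(p_k)/p_k=j_k/(n_kp_k)$, and this tends to $x$. $\square$

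*Proof of Theorem 1.* Let $U_n$ and $V_n$ be the supremum and infimum of $\Gamma_n(t)/t$ over $[a_n,1]$. The two norms in the theorem are $U_n$ and $1/V_n$.

Suppose first that $0<d\le\infty$. Fix real numbers $x<\beta_d''$ and $y>\beta_d'$. Then $\eta=\min\{h(x),h(y)\}>1/d$, so we can choose $\theta$ with $1/d<\theta<\eta$. For large $m$, apply Lemma 1 with $M=\exp(e^{\theta m})$. The resulting bounds $2(1+me^{\theta m})e^{-\eta m}$ are summable in $m$. Hence almost surely there is an $m_0$ such that
$$xm\le S_n(m/n)\le ym+1\qquad\text{whenever}\quad \max\{m_0,\ \theta^{-1}\log_2n\}\le m\le n.\tag{2}$$
Because $d>1/\theta$, for large $n$ this range includes every integer from $\lfloor na_n\rfloor$ to $n$. As $S_n$ is nondecreasing, (2) then gives
$$x\lfloor nt\rfloor\le S_n(t)\le y\lceil nt\rceil+1\qquad\text{for all } t\in[a_n,1].$$
Dividing by $nt\ge na_n\to\infty$ shows that $\liminf V_n\ge x$ and $\limsup U_n\le y$. Letting $x\uparrow\beta_d''$ and $y\downarrow\beta_d'$ along sequences, we obtain
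$$\liminf_{n\to\infty}V_n\ge\beta_d''\quad\text{and}\quad\limsup_{n\to\infty}U_n\le\beta_d'\qquad\text{a.s.}\tag{3}$$

(i) If $d=\infty$, both constants in (3) equal 1. Since $V_n\le U_n$, both sequences tend to 1.

(ii) If $0<d<\infty$, Lemma 2 shows that almost surely every rational in $(\beta_d'',\beta_d')$ is a limit point of $\Gamma_n(a_n)/a_n$. This ratio lies between $V_n$ and $U_n$, so both inequalities in (3) are equalities.

(iii) If $d=0$, then for each $\delta\in(0,1)$ we eventually have $a_n\le\delta n^{-1}\log_2n$. By (ii), almost surely $\liminf V_n\le\beta_\delta''=0$ and $\limsup U_n\ge\beta_\delta'$. Finally, $\beta_\delta'\to\infty$ as $\delta\downarrow0$. $\square$

*Proof of Theorem 2.* Fix $x>0$ with $x\ne1$, and put $a_n=\min\{b_n/x,1\}$, so that $na_n/\log_2n\to v/x$. Recall that $\Gamma_n^{-1}(s)\le t$ if and only if $s\le\Gamma_n(t)$. The substitution $s=xt$ gives, for $x>1$,
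$$\big[s/\Gamma_n^{-1}(s)\ge x\text{ for some }s\in[b_n,1]\big]=\big[\Gamma_n(t)/t\ge x\text{ for some }t\in[a_n,1]\big],$$
and, for $x<1$,
$$\big[s/\Gamma_n^{-1}(s)<x\text{ for some }s\in[b_n,1]\big]=\big[\Gamma_n(t)/t<x\text{ for some }t\in[a_n,1]\big].$$
The ranges match because the inequality forces $xt\le1$ in the first case and $t<1$ in the second.

Apply Theorem 1 with $d=v/x$. Almost surely, the displayed event occurs infinitely often if $h(x)/x<1/v$, and only finitely often if $h(x)/x>1/v$. Now let $x$ run through the positive rationals other than 1, and write $U_n^*$ and $V_n^*$ for the supremum and infimum of $s/\Gamma_n^{-1}(s)$ over $[b_n,1]$. The second alternative gives
$$\liminf_{n\to\infty}V_n^*\ge\gamma_v''\quad\text{and}\quad\limsup_{n\to\infty}U_n^*\le\gamma_v'\qquad\text{a.s.}$$
If $v<\infty$, then $\gamma_v''<1<\gamma_v'$, and the first alternative gives equality in both. If $v=\infty$, both constants equal 1, and $V_n^*\le U_n^*$ gives convergence. The two norms in the theorem are $U_n^*$ and $1/V_n^*$. $\square$
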